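\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gain}{Gain}

\title{Adversarial Unlearning Can Be Perfectly Undetectable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model provider who is asked to unlearn data can submit a proof of retraining, a log that a verifier replays step by step. Known attacks pass the replay, but they leave open whether a better verifier would catch them. We determine what a provider can gain from the deleted data when its log has \emph{exactly} the honest distribution given everything the verifier sees, so that no test can catch it. For mini-batch SGD on smooth, possibly non-convex losses, the largest such gain in test risk is, to first order in the SGD noise, an optimal transport value, and an online choice of mini-batches attains it. The gain can exceed that of never unlearning. For least squares trained for $E$ epochs, the undetectable model asymptotically beats the original model exactly when the deleted fraction is below $4E/(E+1)^2$. For Gaussian regression tasks we also attack arbitrary training programs as black boxes, and we give nearly matching bounds for a verifier who secretly holds some of the deleted records.
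\end{abstract}

\section{Introduction}
Data owners may ask a provider to remove their records from a trained model \cite{cao,bourtoule}. Removal costs accuracy, so the provider has a reason to cheat. A stringent safeguard is \emph{reproducing verification}: the provider retrains from scratch and hands over a Proof of Retraining (PoRT), and the verifier checks that every step is correct and uses only retained data \cite{thudi,weng,eisenhofer}.

Zhang, Chen, Shen and Li \cite{zhang} observed that a provider can pass this check with zero error while using the deleted records to choose its mini-batches. They proved that their attack reaches a neighborhood of stationarity for the full-data loss, and they measured utility gains in some settings. This defeats the existing checks but leaves room for a repair. Their nearest-neighbor rule, for example, draws each substitute at least twice as often as an ordinary record, and a long log reveals this. The question that decides whether any such repair can work is the following.
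\begin{center}
\textit{How much can a provider gain from deleted data if no test may tell its proof from an honest one?}
\end{center}
One might expect the answer to be nothing, since the model then has the honest distribution too. However, utility depends on the \emph{joint} distribution of the model and the task. To the verifier, the noise of SGD is random, and so is the correction that the deleted data would make to the model. The provider can align the first with the second while changing the distribution of neither. Our contributions are as follows.
\begin{itemize}
\item We give an online algorithm that turns a Gaussian vector into exactly uniform training coins with a prescribed correlation to that vector (Theorem~\ref{thm:steer}).
\item For SGD on smooth non-convex losses, we show that the provider can prescribe the noise in the final model. We determine its optimal undetectable gain to first order, for every task distribution and every verifier whose information it knows (Theorem~\ref{thm:main}). For Gaussian regression tasks we also attack arbitrary training programs (Theorem~\ref{thm:black}).
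\item For least squares we compute the optimum in the limit. It grows like the \emph{square root} of the deleted fraction, so cheating beats the original model for small deletions, even when the verifier holds that model (Theorem~\ref{thm:ls}).
\item We show that a secret sample of the deleted records limits the gain, and we determine by how much up to a logarithmic factor for well-conditioned Gaussian tasks (Theorem~\ref{thm:audit}).
\end{itemize}

\section{Related Works}
\subsection{Verification for Machine Unlearning}
\textbf{Reproducing Verification.}
Thudi et al.\ \cite{thudi} forged logs by matching gradients approximately, building on data ordering attacks \cite{shumailov}. Later work argues that forging is hard or detectable \cite{baluta,suliman,dixit}. Most recently, Hui, Dixit and Saab \cite{hui} designed a sequential audit of whether a log was sampled honestly, for an auditor who can reconstruct the entire original run. The closest work to ours is the retraining-based attack of \cite{zhang}, from which we take the idea of using deleted data only to select retained batches. These works neither give an attack whose log has the honest distribution nor identify the best gain of such an attack.

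\textbf{Backdoor and Output Verification.}
Owners can plant triggers and later query the model \cite{sommer}. Audits that see only outputs can be fooled by manipulating responses \cite{zhou,park}. Park et al.\ \cite{park} obtain exact indistinguishability by serving a second, honestly retrained model to the auditor. Our provider has one model and discloses its weights and its entire retraining log.

\subsection{Hiding Information in Randomness}
A malicious trainer can encode data in a model \cite{song} or plant undetectable backdoors through its randomness \cite{goldwasser,bogdanov}, and perfectly secure steganography amounts to a coupling \cite{dewitt}. Our attack borrows its guiding idea from the insider of Kyle \cite{kyle}, whose orders look like noise yet move the price to the true value, and from posterior matching \cite{shayevitz}. The link between Kyle's model and optimal transport appears in \cite{back}. What we add is a discrete, multidimensional scheme that is exact and nearly lossless and that follows the adaptive dynamics of a training program. It uses a Skorokhod embedding; see \cite{eldan} for martingale embeddings in Gaussian approximation. Online transport and tampering by random continuations were studied in \cite{beigi,etesami} for coordinatewise costs. Our audit uses a tracing statistic in the style of \cite{dwork}.

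\section{Threat Model}
The test distribution and the dataset $\mathcal D$ are random, with a joint law known to both parties. The owners delete a set $\mathcal D_u$ of $k$ records, and $n$ records remain. The \emph{view} $\cV$ of the verifier contains the retained data and the training program. It may contain anything else that the provider also knows, such as the original model, public test data, or some deleted records. The verifier receives the complete PoRT and has unlimited computing power. Section~\ref{sec:audit} treats verifiers with secrets.

\paragraph{Adversary's Goal.} The provider wants a model of low test risk and a valid PoRT for it that the verifier cannot distinguish from an honest one.

\paragraph{Adversary's Knowledge.} The provider's knowledge $\cK$ contains $\cV$ and $\mathcal D_u$. It must run the prescribed program on the retained data. As in \cite{zhang}, it supplies the program's random choices, in particular the mini-batches.

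\section{Methodology}
\subsection{Preliminary}
\paragraph{Notation.} Probabilities are conditional on $\cV$ unless we say otherwise. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. For a centered random vector $F\in\R^r$ with covariance $\Gamma$, let $\Phi(F)=\tr\Gamma^{1/2}$. For every coupling of $F$ with $Y\sim N(0,I_r)$, expanding the square gives the classical bound \cite{gelbrich}
\begin{equation}\label{eq:gel}
0\le \E\|\Gamma^{-1/4}F-\Gamma^{1/4}Y\|^2=2\Phi(F)-2\E\ip YF,
\end{equation}
where inverses are taken on the range of $\Gamma$.

\paragraph{Proof of Retraining.} The random choices $\omega$ of the program determine the log and the final model $w(\omega)$. For every $\omega$ the log uses no deleted record and replays with zero error, so it is a valid PoRT in the sense of \cite[Definition 4.1]{zhang}. An honest provider draws $\omega^\circ$ independently of everything else. A general provider draws $\omega$ from $\cK$ and private randomness.

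\begin{definition}
A provider is \emph{undetectable} if, given $\cV$, its $\omega$ has the law of $\omega^\circ$. Its \emph{gain} is $\Gain=\E[\cR(w(\omega^\circ))-\cR(w(\omega))]$, where $\cR$ is the test risk.
\end{definition}

Every verifier accepts an undetectable provider with exactly the same probability as an honest one. This probability averages over what the verifier cannot see. Exact unlearning, in contrast, requires the honest law for each value of $\mathcal D_u$. Our results measure the gap between these two conditions.

\subsection{Steering the Training Coins}
Let the program read fair coins $\omega\in\{\pm1\}^M$. Every centered function of the coins has a martingale expansion
\[
F(\omega)=\sum_{t=1}^M\omega_tv_t,\qquad v_t=\tfrac12\big(\E[F\mid\omega_{<t},\omega_t=1]-\E[F\mid\omega_{<t},\omega_t=-1]\big).
\]
A \emph{seed} is a vector $Y$ that the provider can generate and whose law given $\cV$ is $N(0,I_r)$. It will carry the deleted data. A \emph{plan} is a sequence $a_1,\dots,a_M\in\R^r$ in which $a_t$ is a function of $\omega_{<t}$. For $\eta\in(0,\frac12]$, the plan is \emph{$\eta$-admissible} if on every path
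\[
\|a_t\|\le\eta/7\quad\text{for all }t,\qquad \sum_ta_ta_t^\top\preceq(1-\eta)I.
\]

The basic step splits a standard Gaussian $u$ into a fair coin and an independent standard Gaussian. Given $\alpha\in(0,\frac13]$, the routine $\textsc{Split}(u,\alpha)$ runs a Brownian bridge from $Z_0=0$ to $Z_1=u$. It stops at $\tau=\min\{\frac12,\inf\{s:|Z_s|=h\}\}$ and returns
\[
\big(\operatorname{sign}Z_\tau,\ (u-Z_\tau)/\sqrt{1-\tau}\big).
\]
The level $h\le\frac12$ is chosen so that $\E|Z_\tau|=\alpha$ when $u\sim N(0,1)$, and we put $\beta(\alpha)=\E\sqrt{1-\tau}$. Algorithm~\ref{alg} applies this step once per coin. The matrix $P_t$ records the part of the seed that is still unspent.

\begin{algorithm}[h]
\caption{Undetectable Steering}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} seed $Y$, admissible plan $(a_t)$. \textbf{Output:} coins $\omega$.
\STATE $Y_0\gets Y$, $P_0\gets I$.
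\FOR{$t=1$ \textbf{to} $M$}
\STATE If $a_t=0$, toss a fresh coin $\omega_t$, set $(Y_t,P_t)\gets(Y_{t-1},P_{t-1})$, and go to the next $t$.
\STATE $\alpha_t\gets\|P_{t-1}^{-1}a_t\|$, \ $e_t\gets P_{t-1}^{-1}a_t/\alpha_t$, \ $u\gets\ip{e_t}{Y_{t-1}}$.
\STATE $(\omega_t,u')\gets\textsc{Split}(u,\alpha_t)$.
\STATE $Y_t\gets Y_{t-1}+(u'-u)e_t$, \ $P_t\gets P_{t-1}\big(I-(1-\beta(\alpha_t))e_te_t^\top\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:steer}
For every seed and every $\eta$-admissible plan, the output of Algorithm~\ref{alg} is exactly uniform on $\{\pm1\}^M$, and $\E[Y\mid\omega]=\sum_t\omega_ta_t$. Hence every centered $F:\{\pm1\}^M\to\R^r$ satisfies
\begin{equation}\label{eq:corr}
\E\ip Y{F(\omega)}=\E\sum_t\ip{a_t}{v_t}.
\end{equation}
\end{theorem}

The budget $(1-\eta)I$ is nearly the largest possible, since $\Cov(\E[Y\mid\omega])\preceq I$ for every coupling. We count real arithmetic and the one-dimensional routine \textsc{Split} at unit cost, so each coin costs $O(r^2)$ operations. All proofs are in Appendix~\ref{app}.

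\subsection{First Adversarial Method (Linearization)}
When $F$ is close to a sum of small independent terms, steering nearly attains the upper bound in \eqref{eq:gel}.

\begin{proposition}\label{pro:add}
Let the honest choices be independent uniform indices $i_1,\dots,i_N\in[n]$. Let $F$ be a centered $\R^r$-valued function of them. Suppose that $\E\|F-\sum_j\psi_j(i_j)\|^2\le\zeta^2$, where each $\psi_j:[n]\to\R^r$ is centered and $\|\psi_j\|\le B$. Let $\eta\in(0,\frac12]$ and $\ell=\lceil\log_2(2nN)\rceil$. Given the $\psi_j$ and a seed $Y$, an undetectable provider running in time $\mathrm{poly}(n,N,r)$ achieves
\[
\E\ip YF\ge(1-3\eta)\Phi(F)-\mathrm{err},\qquad \mathrm{err}=\frac{8rB}{\eta}\sqrt{\ell\log\frac{2r}\eta}+2\sqrt r\,\zeta .
\]
\end{proposition}

We apply this to SGD in $\R^d$ from a fixed initialization, with $T$ steps of size $\gamma$ and batches of $m$ records drawn uniformly with replacement. Assume that the loss of every example has gradient norm at most $G$ and a Hessian that is bounded by $L$ and is $L'$-Lipschitz. It need not be convex. The test risk $\cR$ is the mean of this loss under the unknown test distribution.

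Let $\cL$ be the mean retained loss, and let $\bar w_0,\dots,\bar w_T=\bar w$ be its full-batch gradient descent path. Let $S_t$ be the covariance of the gradient of a uniform retained record at $\bar w_{t-1}$. Put $H_t=\nabla^2\cL(\bar w_{t-1})$, $J_t=(I-\gamma H_T)\cdots(I-\gamma H_{t+1})$, and
\[
\nu=\frac\gamma m,\qquad C=\gamma\sum_{t=1}^TJ_tS_tJ_t^\top,\qquad \Delta=\E[\nabla\cR(\bar w)\mid\cV]-\E[\nabla\cR(\bar w)\mid\cK].
\]
Thus $\nu C$ is the covariance of linearized SGD, and $\Delta$ is what the provider knows about the direction of improvement beyond the view. Define
\[
\cT=\max\big\{\E\ip{C^{1/2}Y}{\Delta}:\ \text{couplings of }Y\sim N(0,I_d)\text{ with }\Delta\big\}.
\]

\begin{theorem}\label{thm:main}
Let $\gamma T\le T_0$ and $\nu\le1/16$, and put $\epsilon_\nu=\nu^{1/8}\sqrt{\log(1/\nu)}$. The constants below depend only on $d,n,G,L,L',T_0$.
\begin{enumerate}
\item[(a)] For every seed $Y\in\R^d$, a polynomial-time undetectable provider reaches a final model with
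\[
\big\|w-\bar w-\sqrt\nu\,C^{1/2}Y\big\|_{L^2}=O(\sqrt\nu\,\epsilon_\nu).
\]
\item[(b)] The supremum of the gain over all undetectable providers is $\sqrt\nu\,\big(\cT+O(\epsilon_\nu)\big)$. The provider in (a) attains this value when it draws $Y$ given $\Delta$ from an optimal coupling.
\end{enumerate}
\end{theorem}

The value $\cT$ does not depend on the batch size. It is positive unless $C^{1/2}\Delta=0$ almost surely, because one coordinate of $Y$ can be coupled monotonically with a nonconstant coordinate of $C^{1/2}\Delta$. So undetectable cheating is worthless to first order \emph{only if} the deleted data tell the provider nothing new about the test gradient in any direction that SGD randomizes. For $\Delta\sim N(0,\Sigma)$, the optimal coupling is linear and $\cT=\tr(C^{1/2}\Sigma C^{1/2})^{1/2}$ \cite{gelbrich}. For other tasks the optimal coupling may be hard to sample, and any cheaper coupling earns its own value.

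Part (a) also lets the provider store information against an efficient verifier who knows \emph{all} the data. In an eigenbasis of $C$, take $Y_j=\sigma_j|g_j|$, where the $g_j$ are fresh standard Gaussians and $\sigma\in\{\pm1\}^d$ is a message masked by a pseudorandom pad. Distinguishing the log from an honest one would break the pad. Yet for fixed $\gamma,T$ and $m\to\infty$, the holder of the key reads $\operatorname{rank}C$ bits of the message from $w-\bar w$ with probability tending to one.

\subsection{Second Adversarial Method (Rollout)}\label{sec:gauss}
The second method makes no assumption on the training program. It covers adaptive optimizers, reshuffling and dropout. In exchange we assume a \emph{Gaussian regression task}. The risk of a predictor $f$ is $\|f-f^*\|^2$ in $L^2$ of a known distribution of test inputs. The provider's extra knowledge is the vector of deleted labels, which is jointly Gaussian with $f^*$ given $\cV$. Any Gaussian process prior with Gaussian label noise and public inputs is an example.

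Let $z\in\R^k$ be the deleted labels minus their mean given $\cV$, and let $\mu=\E[f^*\mid\cV]$. There are linear maps $A,W$, determined by $\cV$, such that
\[
\E[f^*\mid\cK]=\mu+AY,\qquad Y=Wz\sim N(0,I_r),\qquad r\le k.
\]
We use this $Y$ as the seed. Let $f_\omega$ be the trained predictor and put $F(\omega)=A^*(f_\omega-\E f_{\omega^\circ})$. Expanding the square gives
\begin{equation}\label{eq:risk}
\E[\|f_\omega-f^*\|^2\mid\cK,\omega]=\|f_\omega-\mu\|^2-2\ip Y{F(\omega)}+(\text{terms free of }\omega).
\end{equation}
The first term is determined by the view and the log, so $2\ip YF$ is the entire profit from the deleted data. By \eqref{eq:gel}, every undetectable provider has
\begin{equation}\label{eq:gain}
\Gain=2\E\ip YF\le2\Phi(F).
\end{equation}

The provider estimates each increment $v_t$ of $F$ by finishing the training with random coins. Let $V=[v_1,\dots,v_M]$ and $\Psi=\E\|V\|_*$.

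\begin{theorem}\label{thm:black}
Consider any training program that reads $M$ coins. Let $s^2\ge\E\|F\|^2$ with $s>0$, and let $\epsilon\in(0,\frac12]$. An undetectable provider that evaluates $F$ at $O(rM^2/\epsilon^2)$ points, and otherwise runs in polynomial time, achieves
\[
\Gain\ge\frac{\Psi}{7\log(r/\epsilon^2)}-\epsilon s.
\]
\end{theorem}

We have $\E VV^\top=\Cov F$. If $VV^\top$ dominates a constant multiple of its mean with constant probability, then $\Psi=\Omega(\Phi(F))$. In that case the attack is optimal up to a logarithmic factor.

\section{Case Studies}
\subsection{Adversarial Unlearning vs Original Training}
We now compare cheating with ignoring the request altogether. Fix $d$ and let $y_i=\ip{x_i}{w^*}+\varepsilon_i$, where $w^*\sim N(0,I_d)$ and the $\varepsilon_i\sim N(0,1)$ are independent. The inputs are deterministic, public and uniformly bounded. Let $n\to\infty$ with $k/(n+k)\to p\in(0,1)$. The second-moment matrices of the retained and of the deleted inputs tend to $I$, which is also that of the test inputs.

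To train on a set of size $n'$, run $En'$ steps of single-sample SGD with replacement on the loss $\frac12(\ip xw-y)^2$. Start from zero, use step size $n^{-1/3}$, and output the average iterate. The number of epochs $E\ge1$ is a fixed integer. Define the normalized risk as $\lim\frac nd\E\|w-w^*\|^2$, where the expectation now includes the view.

\begin{theorem}\label{thm:ls}
\begin{enumerate}
\item[(a)] Honest retraining has normalized risk $1+1/E$. The original model has normalized risk $(1-p)(1+1/E)$.
\item[(b)] If the view consists of the inputs and the retained labels, the least normalized risk of an undetectable provider is
\[
1+\frac1E-2\sqrt{\frac pE},
\]
and a polynomial-time provider attains it. This is below the risk of the original model if and only if $p<4E/(E+1)^2$.
\item[(c)] If the view also contains the original model and its batch indices, the least normalized risk is given by the same formula with $p$ replaced by $p(1-p)/(E+1-p)$, and it is again attained in polynomial time. For all sufficiently small $p$ it is below the risk of the original model.
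\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Normalized risks from Theorem~\ref{thm:ls} when $10\%$ of the data is deleted.}
\begin{tabular}{c|cccc}
\toprule
Epochs & Honest retraining & Original model & Attack (b) & Attack (c)\\
\midrule
2 & 1.500 & 1.350 & 1.053 & 1.251\\
30 & 1.033 & 0.930 & 0.918 & 1.014\\
\bottomrule
\end{tabular}
\end{table}

Training on the deleted records gains only order $p$. Steering gains order $\sqrt p$, because it points noise that is present anyway in a useful direction. At $p=1/E$ the risk in (b) is $1-p$, which is the Bayes risk with \emph{all} the data.

The Gaussian prior is not essential to undetectability here. Suppose the true prior has a density $\pi$ with respect to $N(0,I_d)$, and the provider is unchanged. The view estimates $w^*$ consistently. Approximating $\pi$ in $L^1$ by bounded continuous functions therefore gives $\E|\pi(w^*)-\E[\pi(w^*)\mid\cV]|\to0$. So, up to total variation $o(1)$, the new prior only reweights the view, and every verifier has advantage $o(1)$.

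\subsection{Adversarial Unlearning vs Secret Records}\label{sec:audit}
The attack must know what the verifier knows, which suggests a defense. Return to Section~\ref{sec:gauss}, and suppose that $K=\Cov z$ has condition number at most $\kappa$. In Theorem~\ref{thm:ls}(b), for instance, the condition number tends to $1/(1-p)$. Each owner independently gives her deleted record to the verifier with probability $q\in(0,1]$. The set $S$ of participants is hidden from the provider. Let $s_1,\dots,s_r$ be the eigenvalues of $(\Cov F)^{1/2}$ under honest retraining, and put
\[
\Phi_q=\max\Big\{\sum_j\rho_js_j:\ 0\le\rho_j\le1,\ \sum_j\rho_j^2\le1/q\Big\}.
\]

\begin{theorem}\label{thm:audit}
Let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $F$ satisfies the hypotheses of Proposition~\ref{pro:add}. There is a provider against which every verifier that sees $(\cV,\omega,S,z_S)$ has distinguishing advantage at most $\epsilon$, and whose gain is at least
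\[
(1-3\eta)\,\epsilon\sqrt{2/\kappa}\;\Phi_q-2\,\mathrm{err}.
\]
If the participants poison their labels by adding a vector $\xi$ to $z$, leaving $\cV$ unchanged, the joint law of the PoRT and all the clean data moves by at most $\epsilon\,\E\|W\xi\|$ in total variation, and the advantage grows by at most the same amount.
\item[(b)] For every training program there is a verifier that rejects an honest provider with probability at most $3\delta$ and that satisfies, against every provider,
\[
\Pr\Big[\text{accept and }\ip YF>\frac3\delta\sqrt{2\kappa\log\frac{2k}\delta}\;\Phi_q\Big]\le3\delta .
\]
\end{enumerate}
\end{theorem}

For constant $\kappa,\epsilon,\delta$ and negligible $\mathrm{err}$, the profit that escapes detection is therefore $\Phi_q$ up to a factor $O(\sqrt{\log 2k})$. When the $s_j$ are equal, $\Phi_q=\Phi(F)\min\{1,(qr)^{-1/2}\}$. The audit then starts to take effect at about $k/r$ participants, and beyond that point the profit falls as the inverse square root of their number.

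\section{Conclusion}
No statistical test on the log can repair reproducing verification when the provider supplies the randomness and knows the verifier's view. The provider can match the honest distribution exactly and still profit from the deleted data, sometimes by more than if it had never unlearned. Two defenses remain. The verifier can hold deleted records, with the effect given by Theorem~\ref{thm:audit}. It can also take the randomness away from the provider, as protocols that constrain the training seed aim to do \cite{choi}. Theorem~\ref{thm:black} applies to any coins that such a protocol leaves free.

Our results have limits. Theorem~\ref{thm:main} is a small-noise statement whose constants grow exponentially in $LT_0$. We do not know how $\Psi$ compares with $\Phi$ for practical deep networks, and we report no experiments. The attacks save no computation, and we do not show that the utility gain survives heavy poisoning.

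\section*{Impact Statement}
The methods described here could help a provider evade a deletion obligation. We present them because an auditor who relies on a replayable, statistically ordinary log should know what that log leaves uncertified. Section~\ref{sec:audit} and the conclusion describe countermeasures.

\appendix
\section{Proof}\label{app}

\subsection{Proof of Theorem~\ref{thm:steer}}
\begin{lemma}\label{lem:split}
For $\alpha\in(0,\frac13]$ the level $h\le\frac12$ in \textsc{Split} exists. If $u\sim N(0,1)$ and $(\omega,u')=\textsc{Split}(u,\alpha)$, then $\omega$ is a fair coin and $u'$ is an independent $N(0,1)$ variable. With $\beta=\beta(\alpha)$,
\[
\E[u\mid\omega,u']=\alpha\omega+\beta u',\qquad 1-\beta^2\le\alpha^2(1+10\alpha^2).
\]
\end{lemma}
\begin{proof}
Since $u\sim N(0,1)$, the process $Z$ is a standard Brownian motion. By the strong Markov property, $u'$ is $N(0,1)$ and independent of $(\tau,Z_\tau)$. By the symmetry $Z\mapsto-Z$, the sign $\omega$ is fair and independent of $(\tau,|Z_\tau|)$. The identity $u=\omega|Z_\tau|+\sqrt{1-\tau}\,u'$ now gives the conditional expectation.

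The uncapped exit time $\sigma$ from $(-h,h)$ has $\E\sigma=h^2$ and $\E\sigma^2=5h^4/3$. Since $(x-\frac12)_+\le x^2/2$, we have $\E\tau\ge h^2-5h^4/6$. Therefore
\[
h\ge\E|Z_\tau|\ge\frac{\E Z_\tau^2}h=\frac{\E\tau}h\ge h\Big(1-\frac{5h^2}6\Big).
\]
The map $h\mapsto\E|Z_\tau|$ is continuous, tends to $0$ as $h\to0$, and exceeds $\frac13$ at $h=\frac12$. So the level exists, and it satisfies $h\le\frac{24}{19}\alpha$.

From $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$ we get $1-\beta^2\le2(1-\beta)\le h^2+5h^4/3$. Hence
\[
\frac{1-\beta^2}{\alpha^2}\le\frac{1+5h^2/3}{(1-5h^2/6)^2}\le1+6h^2\le1+10\alpha^2 .
\]
The middle inequality holds because its left side is convex in $h^2$, equals $1$ at $h^2=0$, and is below $2.5$ at $h^2=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
We prove three statements by induction on $t$:
\begin{enumerate}
\item[(i)] $P_tP_t^\top\succeq I-(1+\eta/2)\sum_{s\le t}a_sa_s^\top$;
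\item[(ii)] $\omega_{\le t}$ is uniform, and $Y_t\sim N(0,I)$ is independent of it;
\item[(iii)] $\E[Y\mid\omega_{\le t},Y_t]=\sum_{s\le t}\omega_sa_s+P_tY_t$.
\end{enumerate}
They hold for $t=0$, and a step with $a_t=0$ preserves them. Suppose $a_t\ne0$. Note that $\alpha_t,e_t,P_t$ are functions of $\omega_{<t}$, and write $\beta_t=\beta(\alpha_t)$.

By (i) and admissibility, $P_{t-1}P_{t-1}^\top\succeq\frac\eta2I$. Thus $\alpha_t^2\le2\eta/49$, which gives $\alpha_t\le\frac13$ and $10\alpha_t^2\le\eta/2$. Since
\[
P_tP_t^\top=P_{t-1}P_{t-1}^\top-\frac{1-\beta_t^2}{\alpha_t^2}\,a_ta_t^\top,
\]
Lemma~\ref{lem:split} gives (i).

Given $\omega_{<t}$, the variable $u$ is $N(0,1)$ and independent of the part of $Y_{t-1}$ orthogonal to $e_t$. So Lemma~\ref{lem:split} gives (ii), and also
\[
\E[Y_{t-1}\mid\omega_{\le t},Y_t]=\omega_t\alpha_te_t+\big(I-(1-\beta_t)e_te_t^\top\big)Y_t .
\]
The pair $(\omega_t,Y_t)$ is generated from $(\omega_{<t},Y_{t-1})$ with fresh randomness. Hence
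\[
\E[Y\mid\omega_{\le t},Y_{t-1},Y_t]=\sum_{s<t}\omega_sa_s+P_{t-1}Y_{t-1}.
\]
The tower property and the last two displays give (iii).

At $t=M$, (ii) and (iii) give uniformity and $\E[Y\mid\omega]=\sum_t\omega_ta_t$. Equation \eqref{eq:corr} follows from the orthogonality of martingale increments.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:add}}
\begin{proof}
We may assume $B>0$, since for $B=0$ honest retraining satisfies the bound.

\emph{Reduction to coins.} Write $i_j=\lceil nU_j\rceil$ with $U_j$ uniform on $(0,1)$. The first $\ell$ binary digits of each $U_j$ are the coins that we steer. The remaining digits are drawn honestly. Let $\tilde\psi_j$ be the conditional mean of $\psi_j(i_j)$ given the coins, and let $\tilde F=\sum_j\tilde\psi_j$, with covariance $\tilde\Gamma$.

The coins determine $i_j$ except with probability at most $n2^{-\ell}\le1/N$. So $\E\|\psi_j(i_j)-\tilde\psi_j\|^2\le B^2/N$, and by independence $\|F-\tilde F\|_{L^2}\le\zeta+B$. The functional $\Phi(F)$ is the nuclear norm of the map $\theta\mapsto\ip\theta F\in L^2$. It is therefore subadditive and at most $\sqrt r\|F\|_{L^2}$. Whenever the coins are uniform, it follows that
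\begin{equation}\label{eq:approx}
|\Phi(F)-\Phi(\tilde F)|\le\sqrt r(\zeta+B),\qquad|\E\ip Y{F-\tilde F}|\le\sqrt r(\zeta+B).
\end{equation}

\emph{The plan.} The increments $v_t$ of $\tilde F$ satisfy $\|v_t\|\le B$ and are computable in polynomial time. Let $Q_t=\sum_{s\le t}v_sv_s^\top$ and $Q=Q_{N\ell}$, so that $\E Q=\tilde\Gamma$. Put
\[
\lambda=\frac{49\ell B^2}{\eta^2}\log\frac{2r}\eta,\qquad\Lambda=(\tilde\Gamma+\lambda I)^{-1/2},\qquad a_t=(1-\eta)\Lambda v_t\,\mathbf 1\{\Lambda Q_t\Lambda\preceq(1+\eta)I\}.
\]
Then $\|a_t\|\le B/\sqrt\lambda\le\eta/7$ and $\sum_ta_ta_t^\top\preceq(1-\eta)^2(1+\eta)I\preceq(1-\eta)I$. The plan is $\eta$-admissible, so Theorem~\ref{thm:steer} applies and the provider is undetectable.

\emph{Concentration.} We use the matrix Bernstein inequality \cite{tropp}. If $X_j$ are independent centered symmetric $r\times r$ matrices with $\|X_j\|\le b$ and $\|\sum_j\E X_j^2\|\le b$, then
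\[
\Pr\Big[\Big\|\sum_jX_j\Big\|>\eta\Big]\le2r\exp\Big(-\frac{\eta^2}{2b(1+\eta/3)}\Big).
\]
Grouping the coins by $j$ writes $\Lambda Q\Lambda$ as a sum of $N$ independent positive semidefinite matrices of norm at most $b=\ell B^2/\lambda$. Their means sum to $\Lambda\tilde\Gamma\Lambda\preceq I$, so their centered versions satisfy both hypotheses. By the choice of $\lambda$, we have $\|\Lambda(Q-\tilde\Gamma)\Lambda\|\le\eta$ with probability at least $1-\eta$.

\emph{The correlation.} On this event no term of the plan is truncated. If $g_1,\dots,g_r$ are the eigenvalues of $\tilde\Gamma$, then
\[
\frac{\sum_t\ip{a_t}{v_t}}{1-\eta}=\tr(\Lambda Q)\ge\tr(\Lambda\tilde\Gamma)-\eta\tr\Lambda^{-1}
=\sum_i\Big((1-\eta)\sqrt{g_i+\lambda}-\frac\lambda{\sqrt{g_i+\lambda}}\Big)\ge(1-\eta)\Phi(\tilde F)-r\sqrt\lambda .
\]
Off this event $\sum_t\ip{a_t}{v_t}\ge0$. By \eqref{eq:corr}, $\E\ip Y{\tilde F}\ge(1-\eta)^3\Phi(\tilde F)-r\sqrt\lambda$. The claim follows from \eqref{eq:approx} and $2\sqrt rB\le r\sqrt\lambda/7$.
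\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Linearization.} We first study honest SGD. The resulting bounds hold for every undetectable provider, because its batches have the same law. Let $\xi_t(w)$ be the gradient of batch $t$ at $w$ minus $\nabla\cL(w)$, and let $\delta_t=w_t-\bar w_t$. Then
\[
\delta_t=\delta_{t-1}-\gamma\big(\nabla\cL(w_{t-1})-\nabla\cL(\bar w_{t-1})\big)-\gamma\xi_t(w_{t-1}).
\]
The sum $\gamma\sum_{s\le t}\xi_s(w_{s-1})$ is a martingale with at most $N=mT\le T_0/\nu$ increments, each of norm at most $2G\nu$. By Burkholder's inequality its $L^4$ norm is $O(\sqrt\nu)$. Since $\nabla\cL$ is $L$-Lipschitz, the discrete Gronwall inequality gives $\max_t\|\delta_t\|_{L^4}=O(\sqrt\nu)$.

Define $F=-\gamma\sum_tJ_t\xi_t(\bar w_{t-1})$. Unrolling the recursion gives
\[
\delta_T-F=-\gamma\sum_tJ_t\rho_t-\gamma\sum_tJ_t\big(\xi_t(w_{t-1})-\xi_t(\bar w_{t-1})\big),
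\]
where the Taylor remainders satisfy $\|\rho_t\|\le L'\|\delta_{t-1}\|^2/2$. The $J_t$ are deterministic and $\|J_t\|\le e^{LT_0}$. So the first term has $L^2$ norm $O(\gamma T\nu)=O(\nu)$. The differences $\xi_t(w_{t-1})-\xi_t(\bar w_{t-1})$ are martingale differences with second moment at most $L^2\E\|\delta_{t-1}\|^2/m$. So the second term has squared $L^2$ norm $O(T\gamma^2\nu/m)=O(\nu^2)$. Thus
\begin{equation}\label{eq:lin}
\|w-\bar w-F\|_{L^2}=O(\nu),\qquad\E\|w-\bar w\|^2=O(\nu).
\end{equation}

\emph{Part (a).} The vector $F$ is a sum of $N$ independent centered terms of norm $O(\nu)$, one for each sampled index. Its covariance is $\Gamma=\nu C$, and $\|C\|=O(1)$. Apply Proposition~\ref{pro:add} with $\zeta=0$ and $\eta=\nu^{1/4}$. It gives $\Phi(F)-\E\ip YF=O(\nu^{3/4}\log(1/\nu))$. By \eqref{eq:gel},
\begin{equation}\label{eq:w2}
\E\|F-\Gamma^{1/2}Y\|^2\le\|\Gamma\|^{1/2}\,\E\|\Gamma^{-1/4}F-\Gamma^{1/4}Y\|^2=O\big(\nu^{5/4}\log(1/\nu)\big)=O(\nu\epsilon_\nu^2).
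\end{equation}
Together with \eqref{eq:lin}, this proves (a).

\emph{Part (b).} The risk $\cR$ is $L$-smooth, and $\omega$ is independent of $\cR$ given $\cK$. For an undetectable provider, Taylor's theorem and \eqref{eq:lin} give
\[
\E[\cR(w)-\cR(\bar w)]=\E\big\langle\E[\nabla\cR(\bar w)\mid\cK],\,w-\bar w\big\rangle+O(\nu).
\]
For the honest provider the same formula holds with $\cV$ in place of $\cK$. The law of $w$ is the same in both cases, and $\|\Delta\|\le2G$. Subtracting gives
\[
\Gain=\E\ip\Delta{w-\bar w}+O(\nu)=\E\ip\Delta F+O(\nu).
\]
For the upper bound, take any undetectable provider. Adjoin a vector $Y'$ drawn given $F$ from the coupling in \eqref{eq:w2}. Then $Y'\sim N(0,I_d)$ and
\[
\E\ip\Delta F=\sqrt\nu\,\E\ip\Delta{C^{1/2}Y'}+O(\sqrt\nu\epsilon_\nu)\le\sqrt\nu\,\big(\cT+O(\epsilon_\nu)\big).
\]
For the lower bound, draw $Y$ given $\Delta$ from an optimal coupling. This $Y$ is a seed, and by \eqref{eq:w2} the provider of part (a) has $\E\ip\Delta F=\sqrt\nu\,(\cT+O(\epsilon_\nu))$.
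\end{proof}

\subsection{Proof of Theorem~\ref{thm:black}}
\begin{proof}
\emph{The plan.} For each $t$, draw in advance $M'=\lceil rM/\epsilon^2\rceil$ independent uniform continuations $\omega'\in\{\pm1\}^{M-t}$. Let $\hat v_t$ be the average over them of
\[
\tfrac12\big(F(\omega_{<t},1,\omega')-F(\omega_{<t},-1,\omega')\big).
\]
The centering of $F$ cancels here and need not be known. Also draw in advance $x\in[x_0,x_1]=[\epsilon s/r,\ s/\epsilon]$ with $\log x$ uniform. Put
\[
D_t=x^2I+\sum_{j\le t}\hat v_j\hat v_j^\top,\qquad a_t=\frac x{14}D_t^{-1}\hat v_t .
\]
The Sherman--Morrison formula gives $D_t^{-1}\hat v_t\hat v_t^\top D_t^{-1}\preceq D_{t-1}^{-1}-D_t^{-1}$. Summing over $t$ gives $\sum_ta_ta_t^\top\preceq I/196$, so the plan is $\frac12$-admissible. Apply Theorem~\ref{thm:steer} conditionally on the advance draws. It shows that $\omega$ is uniform and independent of them, and that \eqref{eq:corr} holds.

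\emph{Estimation error.} Let $\hat V=[\hat v_1,\dots,\hat v_M]$. Each sample in $\hat v_t$ has mean $v_t$ given $\omega$ and has second moment at most $s^2$. Thus $\E\|\hat V-V\|_F^2\le Ms^2/M'\le\epsilon^2s^2/r$. Since $\E\|V\|_F^2\le s^2$ and $\sum_t\|a_t\|^2\le r/196$, it follows that
\[
\E\|\hat V\|_F^2\le2s^2,\qquad\E\|\hat V\|_*\ge\Psi-\epsilon s,\qquad\Big|\E\sum_t\ip{a_t}{\hat v_t-v_t}\Big|\le\frac{\epsilon s}{14}.
\]

\emph{The correlation.} Let $\sigma_1,\dots,\sigma_r$ be the singular values of $\hat V$. Since $D_t\preceq D_M$,
\[
14\sum_t\ip{a_t}{\hat v_t}\ge x\tr(D_M^{-1}\hat V\hat V^\top)=\sum_j\frac{x\sigma_j^2}{x^2+\sigma_j^2}.
\]
For every $\sigma>0$,
\[
\int_{x_0}^{x_1}\frac{x\sigma^2}{x^2+\sigma^2}\frac{dx}x=\sigma\Big(\arctan\frac{x_1}\sigma-\arctan\frac{x_0}\sigma\Big)\ge\sigma-\frac{\sigma^2}{x_1}-x_0 .
\]
The matrix $\hat V$ is independent of $x$. Therefore $14\,\E\sum_t\ip{a_t}{\hat v_t}\ge(\Psi-4\epsilon s)/\log(r/\epsilon^2)$. Now \eqref{eq:corr}, \eqref{eq:gain} and $\log(r/\epsilon^2)\ge1$ give $\Gain\ge\Psi/(7\log(r/\epsilon^2))-5\epsilon s/7$.
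\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}
\begin{proof}
Expectations in this proof are unconditional unless indicated, and error terms for random vectors are in $L^2$.

\emph{Linearization.} We follow the averaging argument of \cite{polyak}. For either training set, let $n'$ be its size, $N=En'$ the number of steps, $H$ its second-moment matrix, and $\hat w$ its least-squares solution. Let $g_i=(y_i-\ip{x_i}{\hat w})x_i$. These vectors sum to zero, and their empirical covariance $\hat S$ tends to $I$ in $L^1$. With $\gamma=n^{-1/3}$, the errors $\theta_t=w_t-\hat w$ satisfy
\[
\theta_t=(I-\gamma x_{i_t}x_{i_t}^\top)\theta_{t-1}+\gamma g_{i_t}.
\]
For large $n$ this gives $\E\|\theta_t\|^2\le(1-\gamma)\E\|\theta_{t-1}\|^2+O(\gamma^2)$. Since $\E\|\theta_0\|^2=O(1)$, we get $\E\|\theta_N\|^2=O(1)$ and $\sum_{t<N}\E\|\theta_t\|^2=O(1/\gamma+N\gamma)=o(n)$. Summing the recursion gives
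\[
H\sum_{t=1}^N\theta_{t-1}=\sum_tg_{i_t}+\frac{\theta_0-\theta_N}\gamma-\sum_t(x_{i_t}x_{i_t}^\top-H)\theta_{t-1}.
\]
The last sum is a martingale, so the last two terms are $o(\sqrt n)$. The output $w=N^{-1}\sum_{t<N}w_t$ therefore satisfies
\begin{equation}\label{eq:pj}
w=\hat w+\frac1N\sum_tH^{-1}g_{i_t}+o(n^{-1/2}).
\end{equation}

\emph{Part (a).} Given the data and $w^*$, the middle term of \eqref{eq:pj} is centered with covariance $C'=H^{-1}\hat SH^{-1}/N$. Also $\E\|\hat w-w^*\|^2=\tr H^{-1}/n'$. So the risk is $\frac d{n'}(1+\frac1E)+o(1/n)$. Take $n'=n$ and $n'=n+k$.

\emph{Reduction for (b) and (c).} Given its batch indices, the original model is linear in the labels. Both views therefore define Gaussian regression tasks, with
\[
AA^\top=\Sigma:=\Cov(\E[w^*\mid y]\mid\cV)\preceq O(1/n)\,I.
\]
Suppose $n\Sigma\to cI$ in probability. We claim that the largest expected gain is $\frac{2d}n\sqrt{c/E}+o(1/n)$.

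By \eqref{eq:pj}, Proposition~\ref{pro:add} applies to $F=A^\top(w-\E[w\mid\cV])$ with $\psi_j(i)=A^\top H^{-1}g_i/N$ and $\E\zeta=o(1/n)$. The residuals are centered Gaussians of variance at most one, so $\E B=O(n^{-3/2}\sqrt{\log n})$. With $\eta=n^{-1/4}$, the proposition and \eqref{eq:gain} show that the largest expected gain is $2\E\Phi(F)+o(1/n)$, and that it is attained in polynomial time. Next, $\Phi(F)$ is within $\sqrt d\,\zeta$ of $\tr(C'^{1/2}\Sigma C'^{1/2})^{1/2}$. Multiplied by $n$, this trace tends to $d\sqrt{c/E}$ in probability and has bounded second moment, so it converges in mean. This proves the claim.

\emph{Part (b).} Here
\[
\Sigma=\Big(I+\sum_{i\notin\mathcal D_u}x_ix_i^\top\Big)^{-1}-\Big(I+\sum_ix_ix_i^\top\Big)^{-1},
\]
so $c=p$. The attack beats the original model exactly when $2\sqrt{p/E}>p(1+1/E)$, that is, when $p<4E/(E+1)^2$.

\emph{Part (c).} Let $\cV_0$ consist of the retained labels and the original batch indices. Let $w_o$ be the original model, let $N_o=E(n+k)$, and let $E+b_i$ be the number of times the original run used record $i$. Write $\hat w_o$ and $\hat w_r$ for the least-squares solutions on all the data and on the retained data. By \eqref{eq:pj}, $\sum_ig_i=0$ and $H\to I$,
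\[
w_o=\hat w_o+\frac1{N_o}\sum_ib_i\,(y_i-\ip{x_i}{\hat w_o})\,x_i+o(n^{-1/2}).
\]
Let $\mathcal I$ be either the retained or the deleted set. The matrix $N_o^{-1}\sum_{i\in\mathcal I}b_ix_ix_i^\top$ is a centered average of $N_o$ independent bounded matrices. It is thus $O(n^{-1/2})$, and it is independent of $w^*$ and the labels. At a cost of $O(1/n)$ we may therefore replace $\hat w_o$ inside the sum by $\hat w_r$ for retained records and by $w^*$ for deleted records. The retained part of the sum is then $\cV_0$-measurable. Since $\hat w_o=\E[w^*\mid y]+O(1/n)$, we obtain
\[
\sqrt n\,(w_o-\E[w_o\mid\cV_0])=X+X'+o(1),
\]
where
\[
X=\sqrt n\,(\E[w^*\mid y]-\E[w^*\mid\cV_0]),\qquad X'=\frac{\sqrt n}{N_o}\sum_{i\in\mathcal D_u}b_i\varepsilon_ix_i .
\]
Given $\cV_0$, the vectors $X,X',w_o$ are jointly Gaussian, and $\Cov X\to pI$ as in (b). Any two of the exchangeable counts $E+b_i$ converge, with all moments, to independent Poisson variables of mean $E$. By Chebyshev's inequality,
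\[
\Cov(X'\mid\cV_0)=\frac n{N_o^2}\sum_{i\in\mathcal D_u}b_i^2x_ix_i^\top\to\frac{p(1-p)}EI
\]
in probability. The cross-covariance of $X$ and $X'$ is $n(I+\sum_ix_ix_i^\top)^{-1}N_o^{-1}\sum_{i\in\mathcal D_u}b_ix_ix_i^\top$, which tends to $0$. The limiting covariance of $X+X'$ is nonsingular, so the Gaussian conditioning formula gives $n\Sigma=\Cov(X\mid\cV_0,w_o)\to cI$ with
\[
c=p-\frac{p^2}{p+p(1-p)/E}=\frac{p(1-p)}{E+1-p}.
\]
As $p\to0$, the gain $2\sqrt{c/E}$ has order $\sqrt p$ and so exceeds $p(1+1/E)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:audit}}
\begin{proof}
Work in an eigenbasis of $\Cov F$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $K$. Recall that $WKW^\top=I$.

\emph{Part (a).} Let $\rho$ attain $\Phi_q$, and put $R=\epsilon\operatorname{diag}(\rho)/\sqrt{2\kappa}$. The provider draws a fresh standard Gaussian $Y'$ and forms the seed
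\[
\tilde Y=RY+(I-R^2)^{1/2}Y'.
\]
It applies Proposition~\ref{pro:add} to $RF$ with this seed. Since $\|R\|\le1$, the same $B$ and $\zeta$ are valid. The log depends on the deleted data only through $\tilde Y$, and $\E[Y\mid\tilde Y]=R\tilde Y$. So $\Gain=2\E\ip{\tilde Y}{RF}$. As $\Phi(RF)=\epsilon\Phi_q/\sqrt{2\kappa}$, the bound on the gain follows.

Fix $S$, and let $\Pi_S$ be the coordinate projection onto it. Then
\[
M_S:=\Cov(\E[Y\mid z_S])=WK_{\cdot S}K_{SS}^{-1}K_{S\cdot}W^\top\preceq\lambda_-^{-1}WK\Pi_SKW^\top .
\]
Averaging over $S$ gives $\E M_S\preceq q\lambda_-^{-1}WK^2W^\top\preceq q\kappa I$. So $\chi_S=\tr(RM_SR)$ has mean at most $q\kappa\tr R^2\le\epsilon^2/2$.

The mutual information between $\tilde Y$ and $z_S$ is $-\frac12\log\det(I-RM_SR)$. It is at most $\chi_S$, because $RM_SR\preceq R^2\preceq I/2$. By Pinsker's and Jensen's inequalities, the law of $(\tilde Y,S,z_S)$ is within $\sqrt{\E\chi_S/2}\le\epsilon$ in total variation of the law in which $\tilde Y$ is independent of $(S,z_S)$. Under the latter law, $\omega$ has the honest distribution and is independent of $(S,z_S)$. This bounds the advantage.

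Poisoning shifts $\tilde Y$ by $RW\xi$. Given the task, the clean data, $S$ and $\xi$, the vector $\tilde Y$ is Gaussian with covariance $I-R^2\succeq I/2$. The shift therefore changes its conditional law by at most $\|RW\xi\|/\sqrt\pi\le\epsilon\|W\xi\|$ in total variation. Both claims about poisoning follow.

\emph{Part (b).} We first split the coordinates into a head $\mathcal H$ and a tail, such that
\begin{equation}\label{eq:split}
\sum_{j\in\mathcal H}s_j\le\Phi_q,\qquad\sum_{j\notin\mathcal H}s_j^2\le q\Phi_q^2 .
\end{equation}
If at most $1/q$ of the $s_j$ are positive, let $\mathcal H$ index them. Otherwise choose $\theta>0$ so that $\rho_j=\min\{1,s_j/\theta\}$ satisfies $\sum_j\rho_j^2=1/q$, and let $\mathcal H=\{j:s_j\ge\theta\}$. The sum $\sum_j\rho_js_j\le\Phi_q$ is then at least each of $\sum_{j\in\mathcal H}s_j$, $\ \theta/q$ and $\sum_{j\notin\mathcal H}s_j^2/\theta$. The first bound, and the product of the last two, give \eqref{eq:split}.

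Let $F'$ be $F$ with its head coordinates set to zero. Put $c=W^\top F'$ and $Z=\sum_{i\in S}c_iz_i$. Then $\ip Y{F'}=\sum_ic_iz_i$ and $\|c\|^2\le\|F'\|^2/\lambda_-$. The verifier accepts a valid PoRT if and only if
\[
\sum_{j\in\mathcal H}\frac{F_j^2}{s_j}\le\frac{\Phi_q}\delta,\qquad\|F'\|^2\le\frac{q\Phi_q^2}\delta,\qquad Z^2\le\frac{\kappa q\|F'\|^2}\delta .
\]
For an honest provider, $\omega$, $z$ and $S$ are independent, so $\E[Z^2\mid\omega]\le q\lambda_+\|c\|^2\le\kappa q\|F'\|^2$. By Markov's inequality and \eqref{eq:split}, each test fails with probability at most $\delta$.

Now take any provider. The set $S$ is independent of $(z,\omega)$. Given $(z,\omega)$, the statistic $Z$ has mean $q\ip Y{F'}$ and variance at most $q\sum_ic_i^2z_i^2$. Write $b=2\log(2k/\delta)\ge1$. By Markov's inequality, the Gaussian tail bound and Chebyshev's inequality, respectively, each of the following holds with probability at least $1-\delta$:
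\[
\sum_{j\in\mathcal H}s_jY_j^2\le\frac{\Phi_q}\delta,\qquad\max_iz_i^2\le b\lambda_+,\qquad\big(Z-q\ip Y{F'}\big)^2\le\frac q\delta\sum_ic_i^2z_i^2 .
\]
Suppose all three hold and the verifier accepts. By Cauchy--Schwarz, the head contributes at most $\Phi_q/\delta$ to $\ip YF$. For the tail,
\[
q\ip Y{F'}\le\|F'\|\sqrt{\frac{\kappa q}\delta}\,(1+\sqrt b)\le\frac{q\Phi_q}\delta\sqrt\kappa\,(1+\sqrt b).
\]
Adding the two contributions gives $\ip YF\le3\sqrt{\kappa b}\,\Phi_q/\delta$.
\end{proof}

\end{document}
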